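\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\title{A Fourth-Root Law for Sensing Plans on Gaussian Free Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}
\newtheorem*{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\maketitle

\begin{abstract}
An agent makes $m$ measurements, chooses one item from a finite set, and receives the value of that item. We study this selection problem when the values form a Gaussian free field, the Markov model in which neighbors in a weighted graph tend to have similar values.

For general normal priors, the value of information (VOI) can grow like $\sqrt m$. We show that for a free field on any graph, every adaptive plan has VOI $O(v^{3/4}(m/\sigma^2)^{1/4})$, where $v$ is the largest prior variance and $\sigma^2>0$ is the variance of the normal measurement noise. On homogeneous graphs, including grids, a fourth-root bound holds even for exact measurements. The law is tight. On the $N\times N$ grid with zero prior means, correlation length $N$ and fixed noise, the optimal VOI is $\Theta(\min\{m^{1/4}\sqrt{\log N},\log N\})$, and a polynomial-time plan attains this order. On such grids of any other dimension, with fixed positive noise, adaptivity gains only a constant factor.

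The law also gives guarantees for semi-myopic schemes on every graph. Assume free measurements, zero prior means, a known item of value zero, and $\sigma^2\ge v$. Then the blinkered scheme is within a factor $O(m^{1/4})$ of optimal, and the worst-case factor for the exhaustive scheme is $\Theta(m^{1/4}/\sqrt{\log m})$.
\end{abstract}

\section{INTRODUCTION}

In the selection problem, a limited number of measurements must be spent so that a good item can be chosen afterwards. The items are often settings of a few parameters. They then lie on a grid, and measuring one item is informative about its neighbors. Optimal plans are out of reach in this case, and practical systems follow estimates of the value of information (VOI).

Tolpin and Shimony \cite{TS} introduced the semi-myopic estimates, which evaluate batches of measurements and replan after each observation. For $n$ items and free measurements, they bounded the loss of their blinkered scheme by a factor of $n$, provided that measurements of different items are mutually submodular. This condition can fail under strong dependencies. Their motivating application was a grid with Markov dependencies, and they left both strong dependencies and grids as open directions. Three questions arise. How much can an optimal plan gain from such dependencies? What does a good plan on a grid look like? How much do the semi-myopic schemes lose?

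We address these questions for Gaussian free fields, with normal measurement noise and utility equal to the item's value.

\begin{itemize}
\item On every graph and for all prior means, the VOI of $m$ measurements is $O(m^{1/4})$ at a fixed ratio of noise to prior variance, in units of the largest prior standard deviation (Theorem~\ref{th:law}). The bound does not depend on the number of items. On homogeneous graphs no noise is needed (Theorem~\ref{th:exact}).
\item On the planar grid with zero means and correlation length equal to its side $N$, we determine the optimal VOI up to absolute constants, for every budget and noise level (Theorem~\ref{th:plane}). A coarse-to-fine plan attains it. Any fixed fraction of the value of perfect information requires $\Omega(\log^2N)$ measurements, even exact ones. With fixed noise, $O(\log^2N)$ measurements collect some fixed fraction, whereas a single batch needs $N^{\Omega(1)}$. In every other dimension, with fixed positive noise, a batch is optimal up to a constant (Theorem~\ref{th:dim}).
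\item Suppose that measurements are free, all means are zero, one item is known, and the noise variance is at least the prior variance. Then the blinkered scheme loses a factor $O(m^{1/4})$ on every graph, with no submodularity assumption. The exhaustive scheme loses a factor $O(m^{1/4}/\sqrt{\log m})$, and none of the four schemes of \cite{TS} does better in the worst case (Theorems~\ref{th:semi} and~\ref{th:tight}).
\end{itemize}

Section~\ref{sec:bg} sets up the model and gives two examples that mark the limits of the law. Section~\ref{sec:law} proves the law, Section~\ref{sec:grid} treats grids, and Section~\ref{sec:semi} treats the semi-myopic schemes. Earlier work is discussed in Section~\ref{sec:related}.

\section{BACKGROUND}\label{sec:bg}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $A\asymp B$ for $cB\le A\le CB$.

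\subsection{The Selection Problem}

An instance consists of:
\begin{itemize}
\item a finite set $S$ of items with values $X\sim N(\mu_0,G)$, where $v=\max_xG(x,x)$;
\item optionally, one more item $o$ whose value is known;
\item a noise level $\sigma$, so that measuring $a\in S$ returns $X_a$ plus independent $N(0,\sigma^2)$ noise;
\item a budget of $m\ge1$ measurements.
\end{itemize}
A plan chooses the measured items $a_1,a_2,\dots$ adaptively, possibly at random and with repetitions, and then selects any item. Its VOI is the expected value of that item minus the largest prior mean. Let $V_m$ be the supremum of the VOI over all plans. Measurements are free, except in the corollary to Theorem~\ref{th:law}. We may therefore assume that the whole budget is used.

Let $Q=G^{-1}$, and let $\Lambda_t$ be the diagonal matrix of measurement counts after $t$ steps, divided by $\sigma^2$. The posterior covariance is $\Sigma_t=(Q+\Lambda_t)^{-1}$, and the posterior mean satisfies (see, e.g., \cite{FPD})
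\begin{equation}\label{eq:update}
\mu_t=\mu_{t-1}+\kappa_tZ_t,\qquad
\kappa_t=\frac{\Sigma_{t-1}e_{a_t}}{\sqrt{\Sigma_{t-1}(a_t,a_t)+\sigma^2}}.
\end{equation}
Here $Z_t$ is standard normal and independent of the history $\mathcal F_{t-1}$. The plan's own randomness is placed in $\mathcal F_0$, so $\kappa_t$ is \emph{predictable}, that is, $\mathcal F_{t-1}$-measurable. Since $\Sigma_t=\Sigma_{t-1}-\kappa_t\kappa_t^\top$,
\begin{equation}\label{eq:basic}
\sum_t\kappa_t\kappa_t^\top\preceq G,\qquad
\mathrm{VOI}\le\E\max_x\sum_{t=1}^m\kappa_t(x)Z_t .
\end{equation}
Maxima include $o$ when it is present. Covariances, increments and test functions are zero at $o$.

\subsection{Network Priors}

\begin{dfn}
A positive definite matrix $Q$ is a \emph{network matrix} if
\[
f^\top Qf=\sum_{\{x,y\}}\beta_{xy}\,(f(x)-f(y))^2+\sum_x\beta_x\,f(x)^2
\]
with all $\beta_{xy},\beta_x\ge0$. The prior is then a \emph{network prior}, or Gaussian free field.
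\end{dfn}

Independent items have a network prior. So do the chain of \cite{TS}, in which consecutive values differ by normal noise, and its analogue on a grid. Conditioning on measurements gives another network prior. We use three standard consequences of the random walk representation of $Q^{-1}$ \cite{LP}. In them, $D$ is a nonnegative diagonal matrix.
\begin{itemize}
\item[(N1)] $0\le(Q+D)^{-1}\le Q^{-1}$ entrywise, and $D(Q+D)^{-1}$ is a contraction in $\ell_1$.
\item[(N2)] The ratio $(Q+D)^{-1}(y,a)/(Q+D)^{-1}(a,a)$ is nonincreasing in $D$. It is the probability that the walk from $y$ reaches $a$ before it is killed.
\item[(N3)] If $\mu_0=0$, no posterior mean exceeds the maximum of zero and the posterior means of the measured items. This is the maximum principle.
\end{itemize}
For a signed measure $\rho$ on the items, put $\|\rho\|_G^2=\rho^\top G\rho$. The Cauchy--Schwarz inequality gives
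\begin{equation}\label{eq:cs}
\rho(f)^2\le\|\rho\|_G^2\;f^\top Qf .
\end{equation}

We also use standard facts about $k$ centered jointly normal variables \cite{Ver}. If their variances are at most $v$, their expected maximum is at most $\sqrt{2v\log k}$. If all pairwise differences have variance at least $\epsilon$, it is at least $c\sqrt{\epsilon\log k}$ (Sudakov). It is nondecreasing in the variances of the differences (Sudakov--Fernique). At fixed variances, lowering the covariances increases the maximum stochastically (Slepian).

\subsection{Semi-Myopic Schemes}

A \emph{batch} is a multiset of measurements fixed in advance. At each step, a semi-myopic scheme \cite{TS} finds an allowed batch of greatest VOI within the remaining budget, and performs one measurement from it. It stops when no allowed batch has positive VOI. The \emph{pure myopic} scheme allows single measurements, the \emph{blinkered} scheme allows batches on one item, the \emph{omni-myopic} scheme allows one measurement per item, and the \emph{exhaustive} scheme allows every batch.

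Let $B_m$ be the greatest initial VOI of a batch, and $B_m^1$ that of a batch on one item. After one measurement, the remainder of an allowed batch is still allowed. By induction, the exhaustive scheme collects at least $B_m$ and the blinkered scheme at least $B^1_m$.

Two lower bounds hold when all prior means are zero. Measuring $x$ for the whole budget, and then choosing between $x$ and $y$, has VOI $|G(x,x)-G(x,y)|/\sqrt{2\pi(G(x,x)+\sigma^2/m)}$. Taking the better of the two choices of measured item gives
\begin{equation}\label{eq:one}
B^1_m\ge c\,\frac{\Var(X_x-X_y)}{\sqrt{v+\sigma^2/m}}.
\end{equation}
Next, suppose that $k\le m$ items have pairwise differences of variance at least $\epsilon$, and measure each $\lfloor m/k\rfloor$ times. Regressing on the difference of two sample means shows that the differences of posterior means have variance at least $\epsilon^2/(\epsilon+4k\sigma^2/m)$. By Sudakov's inequality,
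\begin{equation}\label{eq:many}
B_m\ge c\,\epsilon\sqrt{\frac{\log k}{\epsilon+k\sigma^2/m}}.
\end{equation}

\subsection{Two Square-Root Examples}\label{sec:ex}

By (\ref{eq:basic}) and Cauchy--Schwarz, $V_m\le\sqrt{mv}$ for every normal prior. This order is attained if either the network structure or the noise is absent.

First, take as items $m$ independent standard normals $g_i$ and all $2^m$ sums $m^{-1/2}\sum_i\pm g_i$. Here $v=1$. With $\sigma=1$, measuring each $g_i$ once has VOI at least $\sqrt{m/\pi}$.

Second, for even $m$, take a binary tree of depth $m/2$ whose root has known value zero, with an independent $N(0,2/m)$ increment on each edge. This is a network prior with $v=1$. With $\sigma=0$, repeatedly measuring both children and moving to the better one has VOI $\sqrt{m/(2\pi)}$.

\section{THE FOURTH-ROOT LAW}\label{sec:law}

Suppose that the response $\kappa_t$ to a measurement differs by $\theta$ between two groups of items. For a general normal prior, the squared distance between the groups can be of order $\theta^2$. In a network it is at least of order $\sigma\theta$. The total variance is bounded, so a plan can make few such distinctions on the way to its final choice. We state this as a lemma and then use it in a chaining argument.

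\subsection{Separation and Chaining}

\begin{lem}\label{lem:level}
Let $Q$ be a network matrix and $\|Qf\|_1\le b$. Let $\nu,\nu'$ be distributions on the items such that $\nu'(f>y)-\nu(f>y)\ge1/2$ for all $y$ in an interval $I$ of length $\theta$. Then $\|\nu'-\nu\|_G^2\ge\theta/(4b)$.
\end{lem}

\begin{proof}
Put $g(x)=\int_0^{f(x)}\mathbf 1_I(y)\,dy$. This is a nondecreasing $1$-Lipschitz function of $f(x)$ that vanishes at zero, and $|g|\le\theta$. Comparing the two forms term by term gives $g^\top Qg\le g^\top Qf\le\theta b$. The measure $\rho=\nu'-\nu$ has total mass zero, so $\rho(g)=\int_I\rho(f>y)\,dy\ge\theta/2$. Now apply (\ref{eq:cs}).
\end{proof}

The next lemma is a martingale form of the usual information bound on selection bias \cite{RZ}.

\begin{lem}\label{lem:code}
Let $\omega$ range over a finite set with positive $\mathcal F_0$-measurable weights $P(\omega)$ of sum one. Let $g_t(\omega)$ be bounded and predictable for each $\omega$. Then for every random index $\omega^*$,
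\[
\E\sum_tg_t(\omega^*)Z_t\le\Bigl(2\,\E\log\frac1{P(\omega^*)}\cdot\E\sum_tg_t(\omega^*)^2\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
For $\lambda>0$, the sum $\sum_\omega P(\omega)\exp\bigl(\lambda\sum_tg_t(\omega)Z_t-\frac{\lambda^2}2\sum_tg_t(\omega)^2\bigr)$ has mean one. Keep only the term $\omega^*$, take logarithms, apply Jensen's inequality, and optimize over $\lambda$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $Q$ be a network matrix whose inverse $G$ has diagonal at most $v$. Let $f_1,\dots,f_m$ be predictable functions with $\|Qf_t\|_1\le b$ for all $t$ and $\sum_tf_t(x)^2\le v$ for all $x$. Then, with $T=mvb^2$,
\[
\E\max_x\sum_tf_t(x)Z_t\le60\sqrt v\,\min\{T^{1/2},T^{1/4}\}.
\]
\end{lem}

\begin{proof}
Replacing $Q,f_t,b$ by $vQ,f_t/\sqrt v,b\sqrt v$, we may assume $v=1$. Let $x^*$ attain the maximum, and put $W_t=f_t(x^*)$. The entries of $G$ lie in $[0,1]$, so $|f_t|=|GQf_t|\le b$. Hence $\sum_tW_t^2\le u:=\min\{1,T\}$.

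\emph{An observer.} Fix $\eta>0$, an integer $n\ge(2b\eta)^2$, and $K=\sqrt n/\eta\ge2b$. An observer follows the history and is also allowed to ask about $x^*$. At step $t$, knowing $\mathcal F_{t-1}$, it makes $n$ tests in succession. In each test it computes the least median $\zeta$ of $W_t$ given all that it knows. It draws an independent threshold $\theta$ with density $2\theta/K^2$ on $[0,K]$. It receives the answer $+$ if $W_t>\zeta+\theta$, the answer $-$ if $W_t<\zeta-\theta$, and $0$ otherwise. Write $\Delta=|W_t-\zeta|\le K$, and note that $\theta$ is independent of $\Delta$.

The observer's conditional distribution $\nu$ of $x^*$ is a martingale with $\|\nu\|_G^2\le1$. Its increments are orthogonal, so their expected squared norms sum to at most one. The answer $+$ raises $\nu(f_t>y)$ from at most $1/2$ to $1$ for $y\in(\zeta,\zeta+\theta)$. The answer $-$ lowers it from at least $1/2$ to $0$ for $y\in(\zeta-\theta,\zeta)$. In both cases the increment has squared norm at least $\theta/(4b)$, by Lemma~\ref{lem:level}. Since $\E[\theta\mathbf 1_{\theta<\Delta}\mid\Delta]=2\Delta^3/(3K^2)$, we get $\sum_{\rm tests}\E\Delta^3\le6bK^2$. With H\"older's inequality,
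\begin{equation}\label{eq:moments}
\frac1{mn}\sum_{\rm tests}\E\Delta^3\le\epsilon^3,\qquad
\frac1{mn}\sum_{\rm tests}\E\Delta^2\le\epsilon^2,\qquad
\text{where }\epsilon^3=\frac{6b}{m\eta^2}.
\end{equation}

\emph{Its error.} Let $\widehat W_t$ be the observer's conditional mean of $W_t$ after the tests of step $t$. Its mean squared error is at most that of each median used in this step. Hence
\begin{equation}\label{eq:err}
\E\sum_t(W_t-\widehat W_t)^2\le m\epsilon^2=(36T)^{1/3}\eta^{-4/3}=:A(\eta).
\end{equation}

\emph{Its information.} For a test with threshold $\theta$, put $p=\min\{1,(\epsilon/\theta)^3\}$. Give weight $p/3$ to each of the answers $\pm$, and weight $1-2p/3$ to the answer $0$. For a string $\omega$ of $mn$ answers, let $P(\omega)$ be the product of the weights. The negative logarithm of the weight is at most $p\log3$ for the answer $0$, and at most $\log3+3\theta/(e\epsilon)$ for the other answers. Its expectation over $\theta$ is therefore at most
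\[
K^{-2}\Bigl(3\epsilon^2\log3+\Delta^2\log3+\frac{2\Delta^3}{e\epsilon}\Bigr).
\]
By (\ref{eq:moments}), the true string $\omega^*$ satisfies
\begin{equation}\label{eq:info}
\E\log\frac1{P(\omega^*)}\le\frac{6mn\epsilon^2}{K^2}=6\eta^2A(\eta).
\end{equation}

\emph{Chaining.} Put $\eta_0=(36T)^{1/4}u^{-3/4}$, so that $A(\eta_0)=u$. Run a separate observer for each $\eta_j=8^j\eta_0$, with estimates $\widehat W^j_t$. For observer $j$, the bound (\ref{eq:err}) is $16^{-j}u$ and the bound (\ref{eq:info}) is $6\cdot4^j\eta_0^2u$.

To apply Lemma~\ref{lem:code}, adjoin all thresholds to $\mathcal F_0$. The estimate $\widehat W^j_t$ is a bounded function of $\mathcal F_{t-1}$ and of the answer string of observer $j$. Substituting any fixed string gives a predictable process, which we set to zero where it is undefined. Since $\E\sum_t(\widehat W^0_t)^2\le u$, the lemma gives
\[
\E\sum_t\widehat W^0_tZ_t\le\sqrt{12}\,\eta_0u .
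\]
Applied to pairs of strings with product weights, it gives
\[
\E\sum_t(\widehat W^{j+1}_t-\widehat W^j_t)Z_t
\le\sqrt{60\cdot4^j\eta_0^2u}\cdot\tfrac54\,4^{-j}\sqrt u
=\tfrac54\sqrt{60}\;2^{-j}\eta_0u .
\]
Finally, $\E\sum_t(W_t-\widehat W^j_t)Z_t\le\sqrt{m\,16^{-j}u}$, which tends to zero. Summing these bounds,
$\E\sum_tW_tZ_t\le23\,\eta_0u=23\sqrt6\,(Tu)^{1/4}\le60\,(Tu)^{1/4}$.
\end{proof}

\subsection{Noisy Measurements}

\begin{thm}\label{th:law}
For every network prior, all prior means, and $\sigma>0$,
\[
V_m\le120\sqrt v\,\min\{\tau^{1/2},\tau^{1/4}\},\qquad\tau=mv/\sigma^2 .
\]
\end{thm}

\begin{proof}
We have $Q\Sigma_t=I-\Lambda_t\Sigma_t$, so (N1) and (\ref{eq:update}) give $\|Q\kappa_t\|_1\le2/\sigma$. By (\ref{eq:basic}), Lemma~\ref{lem:chain} applies with $f_t=\kappa_t$ and $T=4\tau$.
\end{proof}

\begin{cor}
In the setting of Theorem~\ref{th:law}, let each measurement cost $\gamma>0$. For any finite budget, the VOI of a plan less its expected cost is at most $Cv(\sigma^2\gamma)^{-1/3}$.
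\end{cor}

\begin{proof}
Let $M$ be the number of measurements made. Apply Theorem~\ref{th:law} to measurements $2^i,\dots,2^{i+1}-1$, conditionally on the history before them. Summing over $i$ bounds the VOI by
\[
Cv^{3/4}\sigma^{-1/2}\sum_{i\ge0}2^{i/4}\Pr(M\ge2^i)\le Cv^{3/4}\sigma^{-1/2}\,\E M^{1/4}.
\]
Subtract $\gamma\E M$ and maximize pointwise over $M$.
\end{proof}

\subsection{Exact Measurements}

The tree of Section~\ref{sec:ex} escapes the law because its coarse structure can be measured directly. If all items have a similar local structure, the fine scales of the field act as noise on the coarse scales, and the law holds again.

\begin{dfn}
Put $G_q=(Q+qI)^{-1}$. A network prior is \emph{$H$-homogeneous} if $G_q(x,x)\le H\,G_q(y,y)$ for all $x,y\in S$ and $q\ge0$.
\end{dfn}

Every vertex-transitive network is $1$-homogeneous.

\begin{thm}\label{th:exact}
For an $H$-homogeneous network prior, all prior means, and every $\sigma\ge0$,
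\[
V_m\le500\sqrt v\,(Hm)^{1/4}.
\]
\end{thm}

\begin{proof}
Let $T_q=qG_q$, which is an $\ell_1$ contraction by (N1). We first show that for $q>0$,
\begin{equation}\label{eq:flux}
\|T_qQ\kappa_t\|_1\le4\,G_q(a_t,a_t)^{-1/2}.
\end{equation}
Suppose $\sigma>0$. Write $a=a_t$, $\Lambda=\Lambda_{t-1}$, $\Sigma=\Sigma_{t-1}$ and $\Sigma'=(Q+\Lambda+qI)^{-1}$. Put $g=q\Sigma'e_a$. The resolvent identity gives $\Sigma e_a=g/q+\Sigma g$. Also $T_qQ=q(I-T_q)$. Hence
\[
T_qQ\Sigma e_a=(I-T_q)g+T_q(I-\Lambda\Sigma)g ,
\]
whose $\ell_1$ norm is at most $4\|g\|_1$. By (N1), $\|g\|_1\le1$. By (N2) and (N1),
\[
\|g\|_1\le\Sigma'(a,a)\sum_y\frac{qG_q(y,a)}{G_q(a,a)}\le\frac{\Sigma(a,a)}{G_q(a,a)}.
\]
Thus $\|g\|_1\le(\Sigma(a,a)/G_q(a,a))^{1/2}$. Dividing by $(\Sigma(a,a)+\sigma^2)^{1/2}$ proves (\ref{eq:flux}). If $\sigma=0$, a repeated measurement has $\kappa_t=0$. For a fixed sequence of distinct items, $\kappa_t$ is the limit of its values as $\sigma\to0$. So (\ref{eq:basic}) and (\ref{eq:flux}) still hold.

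By continuity, choose $0=q_0<q_1<\cdots$ with $\max_xG_{q_j}(x,x)=v_j:=2^{-j}v$. Then $q_j\to\infty$, and the matrices $P_j=T_{q_{j+1}}-T_{q_j}$ sum to $I$. We apply Lemma~\ref{lem:chain} to $f_t=P_j\kappa_t$ with the network matrix $Q+q_jI$.

On an eigenvector of $Q$ with eigenvalue $\lambda$, the matrix $P_j$ has an eigenvalue in $[0,\lambda/(\lambda+q_j)]$. Hence $P_jGP_j\preceq G_{q_j}$, and (\ref{eq:basic}) gives $\sum_tf_t(x)^2\le v_j$. Moreover,
\[
(Q+q_jI)P_j=(1-q_j/q_{j+1})\,T_{q_{j+1}}Q .
\]
By (\ref{eq:flux}) and homogeneity, we may therefore take $b=4\sqrt{2H/v_j}$, so that $T=32Hm$. Summing over $j$ gives
$V_m\le60\,(32Hm)^{1/4}\sum_{j\ge0}\sqrt{v_j}\le500\sqrt v\,(Hm)^{1/4}$.
\end{proof}

\section{SENSING PLANS ON GRIDS}\label{sec:grid}

The \emph{grid prior} with correlation length $\ell$ has items $\{1,\dots,N\}^d$, zero means, $\beta_{xy}=1$ for nearest neighbors, and $\beta_x=\ell^{-2}$. Its other weights are zero. We assume $16\le\ell\le N$.

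By reflection, $G_q(x,y)$ is the sum, over the $2^d$ mirror images of $y$, of the corresponding kernel on the torus of side $2N$. That kernel is nonnegative, and it is largest on its constant diagonal. The grid is therefore $2^d$-homogeneous, and $v$ is within a factor $2^d$ of
\[
\frac1{(2N)^d}\sum_{k\in\{0,\dots,2N-1\}^d}\Bigl(\ell^{-2}+4\sum_i\sin^2\frac{\pi k_i}{2N}\Bigr)^{-1}.
\]
It follows that $v\asymp\log\ell$ for $d=2$. When $\ell=N$, we have $v\asymp N$ for $d=1$, and $v\asymp1$ for each fixed $d\ge3$.

\subsection{The Zooming Plan}

The plan works on items $x_w$ indexed by the words $w\in\{0,1\}^k$, called leaves. For a word $w$ of length at most $k$, let $A_w$ be the average value of the leaves with prefix $w$. For a shorter word, put $D_w=A_{w0}-A_{w1}$. The plan adds artificial noise to each observation, so that the noise variance is $s^2=v+\sigma^2$. It starts at the empty word, and at each word $w$ it does the following.
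\begin{enumerate}
\item Draw $n$ independent uniform leaves with prefix $w0$ and $n$ with prefix $w1$, and measure them.
\item Compute the \emph{change} $\Delta$ that these observations cause in the posterior mean of $D_w$.
\item Move to $w0$ if $\Delta>0$ and to $w1$ if $\Delta<0$, breaking ties by a fair coin.
\end{enumerate}
After $k$ stages it selects the leaf it has reached. Using the change in the mean, and not the mean itself, makes each move a fair coin given the earlier history and the current draws.

\begin{lem}\label{lem:zoom}
Consider a network prior with zero means. Suppose that for each word $w$ of length less than $k$ there is a function $\varphi$ with $\varphi^\top Q\varphi\le1/\delta$ that equals $1$ on the leaves with prefix $w0$ and $0$ on all other leaves. With $n=\lceil s^2/\delta\rceil$, the zooming plan makes at most $4ks^2/\delta$ measurements and has VOI at least $k\sqrt\delta/600$.
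\end{lem}

\begin{proof}
Inequality (\ref{eq:cs}) for a point mass gives $\delta\le v\le s^2$. So $n\le2s^2/\delta$, which proves the bound on the number of measurements.

Consider the stage at $w$. Given the earlier history and the draws, $\Delta$ is centered normal, with some variance $\xi$. The move changes the current average $A_w$ by $\pm D_w/2$. The sign is a fair coin, so the old posterior mean of $D_w$ contributes nothing in expectation. The expected gain of the stage is thus $\E|\Delta|/2=\E\sqrt\xi/\sqrt{2\pi}$.

Let $r$ be the posterior variance of $D_w$ before the stage. Let $J$ count the earlier measurements at leaves with prefix $w$. By (\ref{eq:cs}) for the posterior network, $r\ge(1/\delta+J/s^2)^{-1}$. A leaf drawn $i$ stages earlier has prefix $w$ with probability $2^{-i}$, so $\E J\le2n$. With probability at least $1/2$ we have $J\le4n$, and then $r\ge\delta/9$.

Fix the earlier history, and let $\widehat D$ be the difference of the two sample means in this stage. Given the draws, $\xi\ge\operatorname{Cov}(D_w,\widehat D)^2/\Var\widehat D$. Averaged over the draws, the covariance equals $r$, and the variance is at most $r+2v/n+2s^2/n\le r+4\delta$. By Cauchy--Schwarz, the average of $\xi$ is at least $r^2/(r+4\delta)$. Since $\xi\le r$, the average of $\sqrt\xi$ is at least $r^{3/2}/(r+4\delta)$. This is increasing in $r$ and equals $\sqrt\delta/111$ at $r=\delta/9$. Each stage therefore gains at least $\sqrt\delta/(222\sqrt{2\pi})\ge\sqrt\delta/600$.
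\end{proof}

\subsection{The Planar Grid}

\begin{thm}\label{th:plane}
For the grid prior with $d=2$, any $\sigma\ge0$ and any $m\ge1$, put $\bar m=mv/(v+\sigma^2)$. Then
\[
c\sqrt{\log\ell}\,\min\bigl\{\bar m^{1/2},\bar m^{1/4},\sqrt{\log\ell}\bigr\}
\le V_m\le
C\sqrt{\log\ell}\,\min\bigl\{\bar m^{1/2},\bar m^{1/4},\sqrt{\log N}\bigr\}.
\]
The lower bound is attained by a plan whose running time is polynomial in $N$ and $m$. The bounds match if $\ell=N$ or if $\bar m\le\log^2\ell$.
\end{thm}

\begin{proof}
The first two terms of the upper bound follow from Theorem~\ref{th:law} if $\sigma^2\ge v$. If $\sigma^2<v$, then $\bar m\ge m/2$, and they follow from Theorem~\ref{th:exact}. The third follows from $V_m\le\E\max_xX_x\le\sqrt{4v\log N}$.

For the lower bound, let $1\le k\le(\log_2\ell-1)/3$. Put $h=\lfloor(\log_2\ell-1)/k\rfloor\ge3$ and $r_i=2^{h(k+1-i)}$. Take the leaves
\[
x_w=\Bigl(1+\sum_{i=1}^kw_ir_i,\;1\Bigr).
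\]
They lie in the grid because the sum is less than $2r_1\le\ell$. Let $w$ have length $i-1$, and put $z=x_{w0\cdots0}$. The leaves with prefix $w0$ are within distance $2r_{i+1}$ of $z$. All other leaves are at distance at least $R=r_i/2$. With $\lambda=\log(R/(2r_{i+1}))=(h-2)\log2$, the function
\begin{equation}\label{eq:cutoff}
\varphi(x)=\min\Bigl\{1,\;\frac1\lambda\log^+\frac R{|x-z|}\Bigr\}
\end{equation}
has the values on the leaves required by Lemma~\ref{lem:zoom}.

An edge at distance $y$ from $z$ contributes $O((\lambda y)^{-2})$ to $\varphi^\top Q\varphi$, and it contributes only if $r_{i+1}\le y\le R+1$. These terms sum to $O(1/h)$. The remaining term is $\ell^{-2}\sum_x\varphi(x)^2=O(R^2/(\ell\lambda)^2)=O(1/h)$. The lemma thus applies with $\delta=ch\ge cv/k$. It gives VOI at least $c\sqrt{kv}$, using at most $Ck^2m/\bar m$ measurements.

Take $k=\lfloor c_1\min\{\sqrt{\bar m},\log\ell\}\rfloor$ for a small absolute constant $c_1$. If $k\ge1$, the plan fits the budget and proves the bound. If $k=0$, it suffices to collect $c\sqrt v\min\{1,\sqrt{\bar m}\}$. By (\ref{eq:cs}), the two leaves of the depth-one construction have a difference of variance at least $cv$, so (\ref{eq:one}) gives this amount.
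\end{proof}

The theorem shows that Theorems~\ref{th:law} and~\ref{th:exact} are tight, the first whenever $\sigma^2\ge v$ and the second for bounded $H\ge4$. The construction also explains the exponent. Splitting the variance into $k$ levels gains $\sqrt{v/k}$ at each level. Each decision takes about $k$ measurements, because the other levels obscure it. A budget of $k^2$ thus gains $\sqrt{kv}$.

\subsection{Other Dimensions}

\begin{thm}\label{th:dim}
Fix $d$ and $\sigma>0$, and take the grid prior with $\ell=N$. Put $M=\min\{m+1,N\}$. Up to constants that depend only on $d$ and $\sigma$, the best batch and the best plan have the following values.
\[
\begin{array}{l|cc}
 & B_m & V_m\\ \hline
d=1 & \sqrt N & \sqrt N\\
d=2 & \sqrt{\log N\,\log M} & \min\{m^{1/4}\sqrt{\log N},\,\log N\}\\
d\ge3 & \sqrt{\log M} & \sqrt{\log M}
\end{array}
\]
\end{thm}

\begin{proof}
Let $d=1$. A linear function in (\ref{eq:cs}) gives $\Var(X_1-X_N)\ge cN$, so $B_m\ge c\sqrt N$ by (\ref{eq:one}). Also $\Var(X_x-X_y)\le|x-y|$. The Sudakov--Fernique comparison with a random walk gives $V_m\le\E\max_xX_x\le C\sqrt N$.

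For $d\ge2$, we have $B_m\le V_m\le\sqrt{2vd\log N}$. By (N3), also $B_m\le\sqrt{2v\log(m+1)}$. Conversely, there are at least $\sqrt N$ items whose pairwise differences have variance at least $cv$. For $d=2$, take items at mutual distance at least $\sqrt N$, and use (\ref{eq:cutoff}) with $R=\sqrt N$ and $\lambda=\log(R/2)$ in (\ref{eq:cs}). For $d\ge3$, take any items, and use the indicator of one item in (\ref{eq:cs}). Now (\ref{eq:many}), or (\ref{eq:one}) if $m=1$, gives $B_m\asymp\sqrt{v\log M}$. The value of $V_m$ for $d=2$ is given by Theorem~\ref{th:plane}.

It remains to show that $V_m\le C\sqrt{\log(m+1)}$ for $d\ge3$. On $\mathbb Z^d$, the Green function with killing rate $N^{-2}$ obeys the standard bound $C(1+|z|)^{2-d}e^{-c|z|/N}$. Summing over mirror images gives $G(x,y)\le C/(1+|x-y|)$. Let $x^*$ attain the maximum in (\ref{eq:basic}), and let $t_0$ be the first step with $|x^*-a_{t_0}|\le m$. At the steps before $t_0$, or at all steps if there is no such step, (N1) gives $0\le\kappa_t(x^*)\le C/m$. These steps contribute at most $C$ in expectation.

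The other steps contribute $\sum_{t\ge t_0}\kappa_t(a_{t_0}+z)Z_t$ for some $z$ with $|z|\le m$. For each fixed pair $(t_0,z)$, the coefficients are predictable and their squares sum to at most $v$. (We set them to zero if $a_{t_0}+z$ is off the grid.) There are at most $m(2m+1)^d$ pairs. Lemma~\ref{lem:code}, with uniform weights on these pairs and on the zero sequence, completes the proof.
\end{proof}

\section{BOUNDS FOR SEMI-MYOPIC SCHEMES}\label{sec:semi}

We return to arbitrary networks. We take the noise variance to be at least the prior variance, which is the regime of the pathological example in \cite{TS}.

\begin{thm}\label{th:semi}
Consider a network prior with zero means, a known item of value zero, and $\sigma^2\ge v$. The blinkered scheme collects at least $cV_m/m^{1/4}$. The exhaustive scheme collects at least $cV_m\sqrt{\log(m+1)}/m^{1/4}$.
\end{thm}

\begin{proof}
Here $\tau=mv/\sigma^2\le m$. Taking $y=o$ in (\ref{eq:one}) gives $B_m\ge B_m^1\ge c\sqrt v\min\{1,\sqrt\tau\}$. With Theorem~\ref{th:law}, this proves the first claim. It also proves the second when $\tau\le16$.

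Let $\tau>16$ and $k=\lfloor\sqrt\tau\rfloor$. Put $z_0=o$, and for $i=1,\dots,k$ choose $z_i$ to maximize $\min_{j<i}\Var(X_{z_i}-X_{z_j})$. Let
\[
\epsilon=\max_x\min_{j\le k}\Var(X_x-X_{z_j})\le v .
\]
The differences between the chosen items have variance at least $\epsilon$.

Reveal the values of these items to the plan at no charge, which can only help it. The best of them serves as a known item. The other items then have a network prior with variances at most $\epsilon$. By (N3), their means are at most $\max_jX_{z_j}$. Theorem~\ref{th:law} gives
\[
V_m\le\sqrt{2v\log(k+1)}+120\sqrt\epsilon\,(\epsilon\tau/v)^{1/4}.
\]
The first term is at most $CB_m\sqrt{\log\tau}$. If $\epsilon\le v/\sqrt\tau$, the second is at most $C\sqrt v\le CB_m$. Otherwise $k\sigma^2/m\le\epsilon$, so (\ref{eq:many}) gives $B_m\ge c\sqrt{\epsilon\log\tau}$. In both cases $V_m\le CB_m\tau^{1/4}/\sqrt{\log\tau}$. The last factor increases for $\tau>16$, and $\tau\le m$.
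\end{proof}

The second bound is tight, although the scheme replans after every observation.

\begin{thm}\label{th:tight}
For every $m$ there is an instance satisfying the assumptions of Theorem~\ref{th:semi}, with $e^{O(\sqrt m)}$ items and $V_m\ge cm^{1/4}$, on which the pure myopic, blinkered, omni-myopic and exhaustive schemes each collect at most $4\sqrt{\log(m+1)}$.
\end{thm}

\begin{proof}
Take the planar grid with $\ell=N=\lceil16e^{\sqrt m}\rceil$, rescaled so that its largest variance is $1$. Add the known item and $m$ independent $N(0,8)$ items, called decoys. Set $\sigma^2=8$. By Theorem~\ref{th:plane}, a plan that ignores the decoys collects $cm^{1/4}$.

Suppose that the grid has not yet been measured. Consider an allowed batch that measures $j\ge1$ distinct grid items. Move these measurements, with their multiplicities, to $j$ decoys that have not been measured and are not in the batch. There are enough such decoys, and the new batch is allowed.

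Let $Y\ge0$ be the best posterior mean, after the batch, among the known item and the other decoys. It is the same for both batches, and is independent of the measurements that were moved. Under the old batch, (N3) shows that the best posterior mean is the maximum of $Y$ and the posterior means of the $j$ grid items. These means are centered normal with variances at most $1$. Their covariances are entries of the prior covariance less the posterior covariance, and so are nonnegative by (N1).

Adding independent noise to raise their variances to $1$ can only increase the expected maximum. By Slepian's inequality, the old batch therefore yields at most $\E\max\{Y,g_1,\dots,g_j\}$, where the $g_i$ are independent standard normals. The posterior means of the $j$ decoys are independent, each with variance at least $8^2/(8+8)=4$. The new batch thus yields at least $\E\max\{Y,2g_1,\dots,2g_j\}$, which is strictly larger because $Y\ge0$.

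No best batch contains a grid item, so the schemes never measure the grid. They collect at most the expected maximum of zero and the $m$ decoy values, which is at most $\sqrt{16\log(m+1)}$.
\end{proof}

\section{RELATED WORK}\label{sec:related}

The semi-myopic schemes, and the questions about dependent items and grids, are due to Tolpin and Shimony \cite{TS}. Hay et al.\ \cite{Hay} develop an adaptive blinkered policy for independent items. Guha and Munagala \cite{GM} give constant-factor approximations of the total reward, also for independent items. For correlated normal beliefs, Frazier, Powell and Dayanik \cite{FPD} study the myopic rule, and Salemi et al.\ \cite{SSNS} use lattice Markov priors in simulation optimization. Their guarantees include convergence as the budget grows. Our bounds hold at each budget, including budgets far smaller than the number of items.

Regret bounds for Gaussian process optimization usually rest on smoothness or on information gain \cite{Gru,Sri,Sca}. There are also specific bounds for Brownian motion \cite{GVM,WTS}. These results control the distance from the maximum, whereas we bound the gain over the prior choice. Mahalanabis and \v Stefankovi\v c \cite{MS} choose a batch of observations in a free field to minimize squared prediction error. Jiang et al.\ \cite{Jiang} prove a gap between batch and sequential plans in active search, which has a different objective.

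The correspondence between the planar free field and a branching random walk underlies the analysis of its maximum by Bolthausen, Deuschel and Giacomin \cite{BDG}. Addario-Berry and Maillard \cite{AM} determine what efficient search can find in Gaussian trees, using a greedy descent. The zooming plan borrows both ideas. In their tree model, internal nodes can be queried exactly, as in our second example. On the grid the corresponding averages must be estimated, and Theorem~\ref{th:exact} shows that no plan avoids the cost of doing so.

The quantity in Lemma~\ref{lem:chain} is a Gaussian version of the sequential complexity of Rakhlin, Sridharan and Tewari \cite{RST}. The use of randomized descriptions to remove logarithmic factors from sequential chaining goes back to Alon et al.\ \cite{Alon} and to Block, Dagan and Rakhlin \cite{BDR}. Our observer follows that idea, with the network energy as its potential. Lemma~\ref{lem:level} is a level-set argument of a kind familiar from electrical networks \cite{LP}, and effective resistance also governs online prediction on graphs \cite{CGVZ}. We know of no earlier fourth-root bound on the value of information.

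\section{CONCLUSION}

Under a free field prior, the value of noisy measurements grows at most as the fourth root of the budget. The strongly correlated planar grid attains this rate, through a plan that makes about $\sqrt m$ decisions with about $\sqrt m$ measurements each. A batch cannot anticipate such a sequence of decisions. Under the assumptions of Theorem~\ref{th:semi}, exhaustive search over batches therefore improves on the worst-case guarantee proved for the blinkered scheme only by a factor of order $\sqrt{\log m}$.

Several questions remain. The results assume that utility equals value, while \cite{TS} allows general utility functions. The upper bounds allow arbitrary prior means, but the approximation guarantees require equal means. On the planar grid, the leading constant of the optimal VOI is not determined.

\begin{thebibliography}{99}\small

\bibitem{AM} L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Mathematical Statistics and Learning}, 2, 2019.

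\bibitem{Alon} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

\bibitem{BDR} A.~Block, Y.~Dagan, and A.~Rakhlin. Majorizing measures, sequential complexities, and online learning. In \emph{COLT}, 2021. arXiv:2102.01729.

\bibitem{BDG} E.~Bolthausen, J.-D.~Deuschel, and G.~Giacomin. Entropic repulsion and the maximum of the two-dimensional harmonic crystal. \emph{Annals of Probability}, 29, 2001.

\bibitem{CGVZ} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella. Random spanning trees and the prediction of weighted graphs. arXiv:1212.5637, 2012.

\bibitem{FPD} P.~Frazier, W.~Powell, and S.~Dayanik. The knowledge-gradient policy for correlated normal beliefs. \emph{INFORMS Journal on Computing}, 21, 2009.

\bibitem{GVM} J.-B.~Grill, M.~Valko, and R.~Munos. Optimistic optimization of a Brownian. In \emph{NeurIPS}, 2018. arXiv:1901.04884.

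\bibitem{Gru} S.~Gr\"unew\"alder, J.-Y.~Audibert, M.~Opper, and J.~Shawe-Taylor. Regret bounds for Gaussian process bandit problems. In \emph{AISTATS}, 2010.

\bibitem{GM} S.~Guha and K.~Munagala. Approximation algorithms for budgeted learning problems. In \emph{STOC}, 2007.

\bibitem{Hay} N.~Hay, S.~Russell, D.~Tolpin, and S.~E.~Shimony. Selecting computations: theory and applications. In \emph{UAI}, 2012. arXiv:1207.5879.

\bibitem{Jiang} S.~Jiang, G.~Malkomes, B.~Moseley, and R.~Garnett. Efficient nonmyopic active search with applications in drug and materials discovery. arXiv:1811.08871, 2018.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MS} S.~Mahalanabis and D.~\v Stefankovi\v c. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

\bibitem{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1006.1138.

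\bibitem{RZ} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem{SSNS} P.~Salemi, E.~Song, B.~L.~Nelson, and J.~Staum. Gaussian Markov random fields for discrete optimization via simulation: framework and algorithms. \emph{Operations Research}, 67, 2019.

\bibitem{Sca} J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. In \emph{ICML}, 2018. arXiv:1805.11792.

\bibitem{Sri} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{ICML}, 2010.

\bibitem{TS} D.~Tolpin and S.~E.~Shimony. Semi-myopic sensing plans for value optimization. arXiv:0906.3149, 2009.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WTS} Z.~Wang, V.~Y.~F.~Tan, and J.~Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327, 2020.

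\end{thebibliography}

\end{document}
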